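# The worst-case efficiency of the uniform design for regression with symmetrized hyperspherical harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform distribution on the unit sphere in $\mathbb R^m$ is $\Phi_p$-optimal for a truncated expansion in hyperspherical harmonics. In general it is no longer optimal if only the harmonics invariant under a symmetry group are retained. We study the infimum of its efficiency over all groups and all orders of the expansion. For each $m\ge3$, the infimum over finite groups is positive if and only if $p<1/2$, and the infimum over closed groups is positive if and only if $p<1/(m-1)$. For finite groups, fixed $p$ and $m\to\infty$, the infimum is exponentially small in $m$ if $-\infty<p<0$, and equals $m^{-(1+o(1))m}$ if $0<p<1/2$. For the $D$-criterion it lies between $m^{-(1+o(1))m}$ and $m^{-(1/2+o(1))m}$. No design chosen without knowledge of the group has a better guarantee.

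## 1 Introduction

Functions observed on a sphere often have symmetries. In texture analysis, for example, an orientation is a point of the unit sphere in $\mathbb R^4$, and the response is unchanged by the symmetry operations of the crystal and of the sample. It is then natural to expand the response in *symmetrized hyperspherical harmonics*, that is, in the harmonics which are invariant under the relevant group [see Mason and Schuh (2008)].

Without symmetry the design problem is well understood. Dette, Melas and Pepelyshev (2005) proved that the uniform distribution on the sphere in $\mathbb R^3$ is optimal for all $\Phi_p$-criteria of Kiefer (1974). Dette, Konstantinou, Schorning and Gösmann (2019) extended this to $\mathbb R^m$ and constructed discrete designs with the same information matrix. Exact designs with this matrix were discussed by Haines (2024), and compact Lie groups and homogeneous manifolds by Chakraborty, Dette and Kroll (2024). All these results use the fact that the variance function of the uniform distribution is constant, which usually fails for symmetrized harmonics.

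Dette et al. (2019) tested their design in two symmetrized models of order $4$ with $m=4$. It was optimal in the first, and for the second they reported a numerically determined $D$-efficiency of $81\%$. There is also related work on polynomial regression of large degree on a fixed design space [see Bloom, Bos and Levenberg (2011) and Henrion and Lasserre (2024)]. It does not give efficiency bounds that are uniform in the design space, and we are not aware of any published bound that is uniform in the symmetry group.

This paper determines how much of the optimality of the uniform distribution survives under an arbitrary symmetry. Let $e_p(m)$ be the infimum of its $\Phi_p$-efficiency over all finite subgroups of $O(m)$ and all orders of the expansion. For $m\ge 3$ we obtain the following picture, where asymptotic statements refer to fixed $p$ and $m\to\infty$.

| criterion | worst-case efficiency $e_p(m)$ |
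|---|---|
| $p=-\infty$ ($E$-criterion) | $1$ |
| $-\infty<p<0$ (including the $A$-criterion) | $\exp(-\Theta(m))$ |
| $p=0$ ($D$-criterion) | $\exp(-\Theta(m\log m))$ |
| $0<p<1/2$ | $\exp(-(1+o(1))\,m\log m)$ |
| $1/2\le p<1$ | $0$ |

In each dimension, the designs of Dette et al. (2019) therefore have $A$- and $D$-efficiencies bounded away from zero, however large the group and the order are. If continuous symmetries are admitted as well, the threshold $1/2$ moves to $1/(m-1)$. For $p=0$ we determine the constant in the exponent only up to a factor of two. Numerical constants are not optimized.

Section 2 introduces the model and shows that the uniform distribution has the best worst-case efficiency of all designs. Section 3 states the main theorem and proves the lower bounds. The main step expresses the optimal criterion value, up to a factor exponential in $m$, through a norm of the symmetrized Poisson kernel. Section 4 constructs the unfavourable groups, and Appendix A contains a group-theoretic lemma.

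## 2 Optimal designs and symmetrized hyperspherical harmonics

### 2.1 Symmetrized hyperspherical harmonics

Let $m\ge3$, let $\mu$ be the uniform distribution on $\mathbb S_m=\{x\in\mathbb R^m:|x|=1\}$, and let $\|\cdot\|_s$ be the norm of $L^s(\mu)$. The letters $C,c$ denote positive constants which may change from line to line. They are absolute unless a subscript indicates otherwise.

The polynomials of degree at most $d$ on $\mathbb S_m$ form the orthogonal sum of the spaces $\mathcal H_0,\dots,\mathcal H_d$ of hyperspherical harmonics. The reproducing kernels $R_\lambda$ of these spaces satisfy

$$
P(x,y):=\sum_{\lambda\ge0}r^\lambda R_\lambda(x,y)=\frac{1-r^2}{|x-ry|^m}=\frac{1-r^2}{\big((1-r)^2+r|x-y|^2\big)^{m/2}} \tag{2.1}
$$

for $0<r<1$ [see Axler, Bourdon and Ramey (2001), Chapter 5].

Let $\Gamma\subset O(m)$ be a closed subgroup with Haar probability measure $d\gamma$. For a kernel $k$ write $\bar k(x,y)=\int_\Gamma k(x,\gamma y)\,d\gamma$. Then $\bar R_\lambda$ is the reproducing kernel of the space $\mathcal H_\lambda^\Gamma$ of invariant harmonics. We collect orthonormal bases of $\mathcal H_0^\Gamma,\dots,\mathcal H_d^\Gamma$ in a vector $f=(f_1,\dots,f_D)^T$ with $f_1=1$, and consider the model

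$$
\mathbb E[Y\mid x]=f^T(x)\boldsymbol c,\qquad x\in\mathbb S_m, \tag{2.2}
$$

with uncorrelated homoscedastic errors. In the crystallographic models $m=4$, and $\Gamma$ is generated by left and right multiplications with unit quaternions. We put

$$
v_\lambda(x)=\bar R_\lambda(x,x)\ge0,\qquad V_d(x)=\sum_{\lambda\le d}v_\lambda(x)=|f(x)|^2,
$$

so that $\int V_d\,d\mu=D$.

### 2.2 Optimal designs and efficiencies

A design is a probability measure $\xi$ on $\mathbb S_m$, and its information matrix is $M(\xi)=\int ff^Td\xi$. For $-\infty\le p<1$ let

$$
\Phi_p(\xi)=\Big(\frac1D\operatorname{tr}M(\xi)^p\Big)^{1/p}.
$$

Here $\Phi_0=(\det M)^{1/D}$, $\Phi_{-\infty}$ is the smallest eigenvalue, and $\Phi_p=0$ if $p\le0$ and $M$ is singular. These criteria do not depend on the orthonormal basis. They are concave in $M$ and nondecreasing in $p$ [see Pukelsheim (2006), Chapter 6].

Let $L_p=\sup_\xi\Phi_p(\xi)$. The efficiency of a design $\xi$ is $\Phi_p(\xi)/L_p$. Since $M(\mu)=I_D$, the uniform distribution has efficiency

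$$
\operatorname{eff}_p(\Gamma,d)=1/L_p,
$$

which is nonincreasing in $p$. Any design with the same information matrix as $\mu$ in the full model of order $d$ has this efficiency too. This includes the discrete designs of Dette et al. (2019). We define

$$
e_p(m)=\inf_{\Gamma\text{ finite},\ d\ge0}\operatorname{eff}_p(\Gamma,d),\qquad
\bar e_p(m)=\inf_{\Gamma\text{ closed},\ d\ge0}\operatorname{eff}_p(\Gamma,d).
$$

No other design guarantees more, even if it may depend on $d$ and $p$.

**Proposition 2.1.** *For every design $\xi$, every closed $\Gamma$, and all $d$ and $p$, there is an $O\in O(m)$ such that the efficiency of $\xi$ for the group $O\Gamma O^T$ is at most $\operatorname{eff}_p(\Gamma,d)$.*

*Proof.* The conjugate model has regression vector $f(O^Tx)$ and the same value $L_p$. The average over $O\in O(m)$ of the information matrices of $\xi$ is $I_D$. By concavity, the average of the criterion values is at most $1$. $\square$

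The next inequality and its counterpart (3.5) below are instances of the trace inequalities of Berezin (1972) and Lieb (1973).

**Lemma 2.1.** *Let $\xi$ have a $\mu$-density $w$ which is bounded and bounded away from zero. For concave $\varphi:(0,\infty)\to\mathbb R$,*

$$
\operatorname{tr}\varphi(M(\xi))\ge\int\varphi(w)V_d\,d\mu .
$$

*Proof.* Choose an orthonormal basis $g_1,\dots,g_D$ of the model space in which $M(\xi)$ is diagonal. The eigenvalues are $\int wg_j^2\,d\mu$. Apply Jensen's inequality to each probability measure $g_j^2d\mu$ and sum over $j$. $\square$

## 3 The worst-case $\Phi_p$-efficiency

**Theorem 3.1.** *Let $m\ge3$ and $p\in[-\infty,1)$.*

*(i) We have $e_p(m)>0$ if and only if $p<1/2$, and $\bar e_p(m)>0$ if and only if $p<1/(m-1)$. Moreover, $e_{-\infty}(m)=\bar e_{-\infty}(m)=1$.*

*(ii) If $-\infty<p<0$, then for all sufficiently large $m$,*

$$
\exp(-C_pm)\le\bar e_p(m)\le e_p(m)\le \exp(-c_pm).
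$$

*(iii) We have $\bar e_0(m)\ge \exp(-Cm^2)$ and, as $m\to\infty$,*

$$
m^{-(1+o(1))m}\le e_0(m)\le m^{-(1/2+o(1))m}.
$$

*(iv) If $0<p<1/2$ is fixed, then $e_p(m)=m^{-(1+o(1))m}$ as $m\to\infty$.*

The statement for $p=-\infty$ holds because $M_{11}(\xi)=1$ for every design. The other lower bounds follow from Theorems 3.3 and 3.4, and the upper bounds from Examples 4.1–4.4. Since $\operatorname{eff}_p(\Gamma,0)=1$, we assume $d\ge1$ in this section.

### 3.1 Reduction to the Poisson kernel

For a parameter $a>0$ put $r=a/(a+m)$ and $\varepsilon=1-r$. For $x\in\mathbb R^m$ define

$$
Q(x)=(1-r^2)\int_\Gamma\big(\varepsilon^2+r|x-\gamma x|^2\big)^{-m/2}d\gamma,\qquad Z=\int Q\,d\mu .
$$

The function $Q$ is $\Gamma$-invariant, and on the sphere $Q(x)=\bar P(x,x)=\sum_\lambda r^\lambda v_\lambda(x)$. Write $\operatorname{dist}(x,x')=\min_\gamma|x-\gamma x'|$. The definition and the triangle inequality give

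$$
\begin{aligned}
&Q(x)\le Q(\eta x)\le\eta^{-m}Q(x)&&\text{if }0<\eta\le1,\\
&Q(x')\le3^mQ(x)&&\text{if }\operatorname{dist}(x,x')\le\varepsilon .
\end{aligned}\tag{3.1}
$$

Let $H(x,\delta)$ be the Haar measure of $\{\gamma:|\gamma x-x|\le\delta\}$. Then $H(\eta x,\delta)=H(x,\delta/\eta)$, and

$$
Q(x)=\int_0^\infty H(x,\delta)\,\omega(\delta)\,d\delta \tag{3.2}
$$

with a weight $\omega\ge0$ that depends only on $m$ and $r$. Invariance of the Haar measure also gives the following fact.

**(H)** If $|\gamma x-\gamma'x|\le\delta$ for all $\gamma,\gamma'$ in a measurable subset of $\Gamma$, then this subset has measure at most $H(x,\delta)$.

**Lemma 3.1.** *The following statements hold on $\mathbb S_m$.*

*(i) $\sum_{\lambda\le2a}r^\lambda v_\lambda\ge Q/2$, and $V_b\le e^{mb/a}Q$ for every integer $b\ge0$.*

*(ii) There is a kernel $\kappa=\sum_{\lambda\le6a}\kappa_\lambda\bar R_\lambda$ with $0\le\kappa_\lambda\le1$, such that $\kappa_\lambda\ge r^\lambda/2$ for $\lambda\le2a$ and*

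$$
\int\frac{\kappa(x,y)^2}{Q(x)}\,d\mu(x)\le2^m\qquad\text{for all }y\in\mathbb S_m. \tag{3.3}
$$

*Proof.* (i) Since $|x-ry|\ge1-r$, formula (2.1) gives $\partial_r\log P\le m/(1-r)$. Hence

$$
\sum_\lambda\lambda r^\lambda v_\lambda=r\,\partial_rQ\le\frac{mr}{1-r}\,Q=aQ,
$$

and the first claim is Markov's inequality. The second follows from $r^\lambda\ge e^{-m\lambda/a}$.

(ii) We use the generating function argument for the positivity of Cesàro means [see Askey and Pollard (1974)]. If $\langle x,y\rangle=\cos\theta$, then

$$
(1-t)^{-m-1}\sum_\lambda t^\lambda R_\lambda(x,y)=(1+t)\exp\Big(m\sum_{j\ge1}\frac{1+\cos j\theta}{j}\,t^j\Big).
$$

This power series has nonnegative coefficients. Delete the powers of $t$ above $6a$, put $t=r$, and multiply by $(1-r)^{m+1}$. The result is a kernel $\sum_{\lambda\le6a}\kappa_\lambda R_\lambda$ with values between $0$ and $P$. Its coefficients are

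$$
\kappa_\lambda=r^\lambda\,\mathbb P(X\le6a-\lambda),
$$

where $X$ is negative binomial with mean $(m+1)r/(1-r)\le2a$. Markov's inequality gives $\kappa_\lambda\ge r^\lambda/2$ for $\lambda\le2a$. Averaging over $\Gamma$ yields $0\le\kappa\le\bar P$.

To bound $\bar P(x,y)$, we may assume that $y$ is a point of its orbit closest to $x$. Then

$$
|x-\gamma x|\le|x-\gamma y|+|y-x|\le2|x-\gamma y|
$$

for all $\gamma$, so $\bar P(x,y)\le2^mQ(x)$. Thus $\kappa(x,y)^2/Q(x)\le2^m\bar P(x,y)$, and (3.3) follows from $\int\bar P(x,y)\,d\mu(x)=1$. $\square$

**Theorem 3.2.** *Let $\Gamma$ be closed, $d\ge1$, $a=d/2$, $0<p<1$ and $s=1/(1-p)$. Then*

$$
C^{-m}\,\|Q/Z\|_s\le L_p^{\,p}\le C^m\,\|Q/Z\|_s .
$$

*Proof.* By Lemma 3.1(i),

$$
Q/2\le V_d\le e^{2m}Q,\qquad Z/2\le D\le e^{2m}Z. \tag{3.4}
$$

Lemma 2.1 with $\varphi(t)=t^p$ and $w=V_d^s/\int V_d^s\,d\mu$ gives $L_p^p\ge\|V_d/D\|_s$. This proves the lower bound.

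For the upper bound fix a design $\xi$. Let $\tilde f$ and $\tilde M$ be the regression vector and the information matrix in the model of order $3d=6a$. Let $\Lambda$ be the diagonal matrix which equals $\kappa_\lambda$ on level $\lambda$, and put $B=\Lambda\tilde M\Lambda$. The leading $D\times D$ block of $B$ is $\Lambda_0M(\xi)\Lambda_0$ with $\Lambda_0\succeq\frac12e^{-2m}I_D$. The minimax principle for eigenvalues gives

$$
\operatorname{tr}M(\xi)^p\le C^m\operatorname{tr}B^p.
$$

Since $\int\tilde f\tilde f^Td\mu=I$, Jensen's inequality yields

$$
\operatorname{tr}B^p=\int\tilde f^TB^p\tilde f\,d\mu\le\int|\tilde f|^{2(1-p)}\big(\tilde f^TB\tilde f\big)^p\,d\mu . \tag{3.5}
$$

Here $|\tilde f|^2=V_{3d}\le e^{6m}Q$, and

$$
\tilde f(x)^TB\tilde f(x)=\int\kappa(x,y)^2\,d\xi(y)=:Q(x)h(x).
$$

By (3.3), $\int h\,d\mu\le2^m$. Hölder's inequality therefore gives

$$
\operatorname{tr}B^p\le C^m\int Qh^p\,d\mu\le C^m\|Q\|_s.
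$$

Divide by $D$ and use (3.4). $\square$

### 3.2 Finite groups

Let $\Gamma'$ be a subgroup of index $J$ in a finite group $\Gamma$. We indicate the group by a subscript. Then

$$
Q_{\Gamma'}/J\le Q_\Gamma\le2^mQ_{\Gamma'}\qquad\text{on }\mathbb R^m. \tag{3.6}
$$

The first inequality follows by omitting terms. For the second, apply (H) within each coset $\gamma\Gamma'$ to get $H_\Gamma(x,\delta)\le H_{\Gamma'}(x,2\delta)$, and use (3.2) and (3.1).

With trivial $\Gamma'$, (3.4) and (3.6) show that $V_d\le C^m|\Gamma|D$, and hence $\operatorname{eff}_p(\Gamma,d)\ge C^{-m}/|\Gamma|$. This bound is of no use for groups of unbounded order. To treat these, we separate the part of the group which consists of commuting rotations. The following lemma is proved in the appendix.

**Lemma 3.2.** *For every finite $\Gamma\subset O(m)$ there are an orthogonal identification $\mathbb R^m=\mathbb R^{m_0}\times\mathbb C^n$, a finite group $G_0\subset O(m_0)$ and a subgroup $\Gamma'\subset\Gamma$ such that*

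$$
\Gamma'\subset G_0\times\mathbb T^n,\qquad|G_0|\le C^m\,m_0!,\qquad[\Gamma:\Gamma']\le C^m\,n!.
$$

*Here $\mathbb T^n$ is the group of diagonal unitary matrices.*

**Lemma 3.3.** *Let $G_0\subset O(m_0)$ and $\Gamma'\subset G_0\times\mathbb T^n$ be finite groups. For $1<s<2$ and every $a>0$,*

$$
\int(Q_{\Gamma'}/Z_{\Gamma'})^s\,d\mu\le C_s^m\,|G_0|^{s-1}.
$$

*Proof.* We omit the subscript $\Gamma'$. Let $x=(u,z)$ and $x'=(u,z')$ be points of $\mathbb R^{m_0}\times\mathbb C^n$ with all $z_i\ne0$. We first show that

$$
Q(u,z)\le C^m\prod_{i=1}^n\max\Big(1,\frac{|z_i'|}{|z_i|}\Big)\,Q(u,z'). \tag{3.7}
$$

Write $\gamma=(g,e^{\mathrm i\theta})$ with $\theta\in(-\pi,\pi]^n$. If $|\gamma x-x|\le\delta$, then $|gu-u|\le\delta$, and $\theta$ lies in the ellipsoid $\sum|z_i|^2\theta_i^2\le(\pi\delta/2)^2$.

Put $b_i=\max(|z_i|,|z_i'|)$ and use the norm $(\sum b_i^2\theta_i^2)^{1/2}$. A comparison of volumes shows that a $\delta$-separated subset of the ellipsoid has at most $(\pi+1)^n\prod b_i/|z_i|$ elements. The ellipsoid can thus be divided into at most this many classes of diameter at most $2\delta$. Two group elements in the same class satisfy $|\gamma x'-\gamma'x'|^2\le4\delta^2+4\delta^2$. By (H),

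$$
H(x,\delta)\le(\pi+1)^n\prod_i\frac{b_i}{|z_i|}\;H(x',3\delta).
$$

Now (3.7) follows from (3.2) and (3.1).

Let $z^*=m^{-1/2}(1,\dots,1)$ and define

$$
Q^*(u)=Q(u,z^*),\qquad W(z)=\prod_i\max\Big(1,\frac1{\sqrt m\,|z_i|}\Big).
$$

Apply (3.7) in both directions and use $\max(1,t)\le e^{t^2/2}$. For almost all $(u,z)\in\mathbb S_m$ we obtain

$$
C^{-m}Q^*(u)\le Q(u,z)\le C^mW(z)Q^*(u). \tag{3.8}
$$

In particular, $\int Q^*d\mu\le C^mZ$.

The group $A=\Gamma'\cap(\{I\}\times\mathbb T^n)$ has index at most $|G_0|$ in $\Gamma'$, and $Q_A(u,z^*)$ does not depend on $u$. By (3.6), and by (3.8) for the group $A$,

$$
Q^*(u)\le2^mQ_A(u,z^*)\le C^mZ_A\le C^m|G_0|Z .
$$

Consequently,

$$
\int Q^s\,d\mu\le C^m\big(|G_0|Z\big)^{s-1}\int W(z)^sQ^*(u)\,d\mu . \tag{3.9}
$$

Given $|u|=t$, the vectors $u$ and $z$ are independent and uniformly distributed on spheres of radii $t$ and $\sqrt{1-t^2}$. Both $Q^*$ and $W$ are nonincreasing along rays. The conditional mean of $Q^*$ is therefore nonincreasing in $t$, while that of $W^s$ is nondecreasing. Chebyshev's association inequality gives

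$$
\int W^sQ^*\,d\mu\le\int W^s\,d\mu\int Q^*\,d\mu\le C^mZ\int W^s\,d\mu .
$$

This is trivial if $n=0$ or $m_0=0$.

Finally, let $X$ be a standard Gaussian vector in $\mathbb R^m$. The event $|X|\le2\sqrt m$ has probability at least $3/4$ and is independent of $X/|X|$. On this event, the value of $W$ at $X/|X|$ is at most $2^n\prod_i\max(1,|X_i|^{-1})$, where $X_1,\dots,X_n$ are the complex coordinates of $X$. Hence

$$
\int W^s\,d\mu\le\tfrac43\,4^n\big(\mathbb E\max(1,|X_1|^{-s})\big)^n\le C_s^m,
$$

because $s<2$. Substitution in (3.9) completes the proof. $\square$

**Theorem 3.3.** *For $0<p<1/2$ we have $e_p(m)\ge C_p^{-m}\,m^{-m/(2p)}$. Consequently, for every fixed $p<1/2$, $e_p(m)$ is positive and $e_p(m)\ge m^{-(1+o(1))m}$ as $m\to\infty$.*

*Proof.* Take $\Gamma'$ from Lemma 3.2, let $J$ be its index, and put $s=1/(1-p)\in(1,2)$. By (3.6),

$$
Q_\Gamma/Z_\Gamma\le2^mJ\,Q_{\Gamma'}/Z_{\Gamma'}.
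$$

Since $(s-1)/s=p$, Theorem 3.2 and Lemma 3.3 give

$$
L_p\le C_p^m\,J^{1/p}\,|G_0|\le C_p^m\,m^{n/p+m_0}\le C_p^m\,m^{m/(2p)},
$$

where we used $m=m_0+2n$. For the second statement, use $e_p\ge e_{p'}$ for $p\le p'$, and choose $p'$ arbitrarily close to $1/2$. $\square$

### 3.3 Closed groups

For general closed groups we use a packing argument. It also gives the stronger bound for $p<0$.

**Lemma 3.4.** *Let $\Gamma$ be closed, $a>0$ and $y\in\mathbb S_m$.*

*(i) $Q(y)\ge C^{-m}Z$.*

*(ii) If $0<\eta\le1$ and $E=\{x\in\mathbb S_m:Q(x)>12^mQ(\eta y)\}$, then $\int_EQ\,d\mu\le C^m\eta Z$.*

*Proof.* Consider the convex cone

$$
F=\{x\in\mathbb R^m:\langle x,y\rangle\ge\langle\gamma x,y\rangle\text{ for all }\gamma\in\Gamma\}.
$$

It contains $y$ and meets every orbit. For $x,x'\in F$ we have $\langle x-\gamma x',y-\gamma y\rangle\ge0$. As in the parametrization of monotone sets by Minty (1962), it follows for $b\ge0$ that

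$$
|(x+by)-\gamma(x'+by)|^2\ge|x-\gamma x'|^2+|by-\gamma by|^2.
$$

Therefore

$$
\operatorname{dist}(x+by,x'+by)\ge\operatorname{dist}(x,x'),\qquad Q(x+by)\le Q(by). \tag{3.10}
$$

Call a family of points *separated* if $\operatorname{dist}\ge\varepsilon$ for any two of its members. We need two comparisons between such families and integrals of $Q$.

First, let $E\subset\mathbb S_m$ be measurable and invariant, and let $x_1,\dots,x_n$ be a maximal separated family in $E\cap F$. The sets $\{\operatorname{dist}(\cdot,x_i)<\varepsilon\}$ cover $E$. On the $i$th set, the triangle inequality gives $Q(x)\le2^m\bar P(x,x_i)$. Hence

$$
\int_EQ\,d\mu\le2^mn. \tag{3.11}
$$

Second, normalize the Lebesgue measure $dz$ so that the unit ball has volume $1$. If $B$ is an open ball of radius $\varepsilon/2$, Fubini's theorem and (H) give

$$
(\varepsilon/2)^m\le\int_{\Gamma B}H(z,\varepsilon)\,dz\le2^{m/2}\varepsilon^{m-1}\int_{\Gamma B}Q\,dz.
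$$

For a separated family of $n'$ centres, the sets $\Gamma B$ are disjoint. Their union $U$ thus satisfies

$$
n'\varepsilon\le3^m\int_UQ\,dz. \tag{3.12}
$$

Let $t$ range over the numbers $3,3+\varepsilon,\dots$ in $[3,4]$, of which there are at least $1/\varepsilon$. The points $tx_i$ are separated, because $|tx-t'x'|^2=(t-t')^2+tt'|x-x'|^2$ for unit vectors $x,x'$. In both parts below, $U$ lies in the shell $1\le|z|\le6$.

(i) Take $E=\mathbb S_m$. By (3.10) the points $tx_i+y$ are separated. By (3.10) and (3.1), $Q\le3^mQ(y)$ on the corresponding set $U$. Now (3.11) and (3.12) give $Z\le2^mn\le C^mQ(y)$.

(ii) Take $E$ as in the statement. We claim that the points $tx_i+j\eta y$, with integers $0\le j\le1/\eta$, are separated. For equal values of $j$ this follows from (3.10). For $j<j'$ put $z'=t'x_{i'}+(j'-j)\eta y\in F$. Then

$$
Q(z')\le Q(\eta y),\qquad Q(tx_i)\ge4^{-m}Q(x_i)>3^mQ(\eta y).
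$$

By (3.1), $\operatorname{dist}(tx_i,z')>\varepsilon$. Adding $j\eta y$ to both points does not decrease this distance, which proves the claim.

The family has at least $n/(\varepsilon\eta)$ members. Since $Q$ is nonincreasing along rays, $\int_UQ\,dz\le6^mZ$. Thus (3.12) gives $n\le18^m\eta Z$, and (3.11) completes the proof. $\square$

For the exact threshold we use two known geometric facts.

- **Diameter gap** [Gorodski, Lange, Lytchak and Mendes (2023)]. There is a $\delta_0>0$ such that, for $m\ge3$, every closed subgroup of $O(m)$ which is not transitive on $\mathbb S_m$ has two orbits in $\mathbb S_m$ at distance at least $\delta_0$.
- **Covering of algebraic sets** [see Wongkew (1993) or Yomdin and Comte (2004), Chapter 5]. Consider a real algebraic subset of $\mathbb R^m$ of dimension at most $k$, defined by polynomials of degree at most $d_0$. For $0<\delta\le R$, its intersection with a ball of radius $R$ can be covered by $C_{m,d_0}(R/\delta)^k$ sets of diameter at most $\delta$.

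**Theorem 3.4.** *Let $m\ge3$.*

*(i) If $-\infty<p<0$, then $\bar e_p(m)\ge C^{-m(1+1/|p|)}$.*

*(ii) $\bar e_0(m)\ge \exp(-Cm^2)$.*

*(iii) If $p<1/(m-1)$, then $\bar e_p(m)>0$.*

*Proof.* (i) Take $a=d/6$ and $E=\{x\in\mathbb S_m:Q(x)\le2Z\}$, so that $\mu(E)\ge1/2$. Let $\Lambda$ be the diagonal $D\times D$ matrix of the coefficients $\kappa_\lambda$, and put

$$
N=\int_E\Lambda ff^T\Lambda\,d\mu .
$$

Then $0\preceq N\preceq I_D$. Lemmas 3.1 and 3.4(i) give

$$
\operatorname{tr}N=\int_E\sum_\lambda\kappa_\lambda^2v_\lambda\,d\mu\ge\tfrac18e^{-2m}\int_EQ\,d\mu\ge C^{-m}Z.
$$

For every design $\xi$, (3.3) gives

$$
\operatorname{tr}(NM(\xi))=\int\!\!\int_E\kappa(x,y)^2\,d\mu(x)\,d\xi(y)\le2^{m+1}Z .
$$

Let $T=2^{m+2}Z/\operatorname{tr}N\le C^m$, and let $\Pi$ be the spectral projection of $M(\xi)$ for the eigenvalues exceeding $T$. Then $\operatorname{tr}(N\Pi)\le\frac12\operatorname{tr}N$. Since $D\le e^{6m}Z$, it follows that

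$$
\operatorname{rank}(I-\Pi)\ge\operatorname{tr}\big(N(I-\Pi)\big)\ge\tfrac12\operatorname{tr}N\ge C^{-m}D.
$$

A proportion $C^{-m}$ of the eigenvalues is therefore at most $T$. As $p<0$, this gives $\Phi_p(\xi)\le TC^{m/|p|}$.

(ii) Take $a=d/2$, choose $y\in\mathbb S_m$ with $Q(y)\le Z$, and define $d\nu=(Q/Z)\,d\mu$. Suppose that

$$
Q(\eta y)\le K\eta^{-k}Z\qquad\text{for all }0<\eta\le1. \tag{3.13}
$$

Lemma 3.4(ii) then gives $\nu(Q/Z>12^mK\eta^{-k})\le C^m\eta$. Integrating this tail, we obtain for $0<\theta<1/k$

$$
\int(Q/Z)^{1+\theta}d\mu=\int(Q/Z)^\theta d\nu\le(12^mK)^\theta\Big(1+\frac{C^mk\theta}{1-k\theta}\Big). \tag{3.14}
$$

By (3.1), condition (3.13) holds with $K=1$ and $k=m$. Take $\theta=1/(2m)$, which corresponds to $p=1/(2m+1)$ in Theorem 3.2. We obtain $L_0\le L_p\le C^{m(2m+1)}$.

(iii) If $\Gamma$ is transitive, then $D=1$ and the efficiency is $1$. Otherwise the diameter gap provides an invariant $1$-Lipschitz function $\operatorname{dist}(\cdot,x_0)$ on $\mathbb S_m$ with oscillation at least $\delta_0$. By the theorems of Arzelà–Ascoli and Weierstrass, it can be approximated within $\delta_0/3$ by a polynomial whose degree is bounded in terms of $m$ alone. Averaging over $\Gamma$ gives an invariant polynomial of bounded degree which is not constant on $\mathbb S_m$.

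The orbit of $y$ therefore lies in an algebraic set of dimension at most $m-2$ and of bounded degree. The covering bound and (H) give

$$
H(y,\delta/\eta)\le C_m\eta^{-(m-2)}H(y,\delta).
$$

By (3.2), condition (3.13) holds with $K=C_m$ and $k=m-2$. If $0<p<1/(m-1)$, then $\theta=p/(1-p)<1/(m-2)$. Hence (3.14) and Theorem 3.2 bound $L_p$ in terms of $m$ and $p$ alone. Smaller values of $p$ follow by monotonicity. $\square$

## 4 Unfavourable symmetry groups

We now prove the upper bounds in Theorem 3.1. The first example gives both thresholds. The others use only permutations or sign changes of the coordinates, which are symmetries of the cubic lattice $\mathbb Z^m$.

**Example 4.1 (rotations).** Fix $2\le k\le m-1$, and let $\Gamma=SO(k)$ act on the first $k$ coordinates $z$ of $x$. Take $a=d/2$ and let $d\to\infty$, so that $\varepsilon\asymp1/d$. In this example implied constants depend on $m$. For a fixed unit vector $u_0\in\mathbb R^k$,

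$$
Q(x)\asymp\varepsilon\int_{\mathbb S_k}\big(\varepsilon^2+|z|^2|u_0-u|^2\big)^{-m/2}du\asymp\varepsilon^{k-m}(\varepsilon+|z|)^{1-k}.
$$

Under $\mu$, the density of $|z|$ is of order $t^{k-1}$ near $t=0$. Hence

$$
Z\asymp\varepsilon^{k-m},\qquad\int(Q/Z)^{k/(k-1)}\,d\mu\asymp\log d .
$$

Theorem 3.2 with $p=1/k$ gives

$$
\operatorname{eff}_{1/k}(SO(k),d)\asymp(\log d)^{-(k-1)}\longrightarrow0 .
$$

The choice $k=m-1$ shows that $\bar e_p(m)=0$ for $p\ge1/(m-1)$.

For $k=2$, a polynomial of degree at most $d$ is invariant under $SO(2)$ as soon as it is invariant under the rotation through $2\pi/(d+1)$. The same model thus arises from a finite cyclic group, and $e_p(m)=0$ for $p\ge1/2$. This completes the proof of part (i).

**Example 4.2 (permutations, $p>0$).** Let $\Gamma$ be the group of permutation matrices. The model space is the orthogonal sum of the spaces of homogeneous symmetric polynomials of degrees $d$ and $d-1$. Its monomial basis is indexed by the partitions of $d$ and of $d-1$ into at most $m$ parts.

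Take $d=m^2$. The number of partitions of $d$ is at most $\exp(\pi\sqrt{2d/3})$, so $D\le C^m$. The point $x_0=m^{-1/2}(1,\dots,1)$ is fixed by $\Gamma$, and therefore

$$
V_d(x_0)=\sum_{\lambda\le d}\dim\mathcal H_\lambda\ge\binom{d+m-1}{m-1}\ge m^{m-1}.
$$

For $p>0$, the one-point design at $x_0$ has

$$
\Phi_p=D^{-1/p}V_d(x_0)\ge C^{-m/p}m^{m-1}.
$$

Nonsingular designs come arbitrarily close to this value. Together with Theorem 3.3, this proves part (iv).

For $p\le0$ it is not enough to make one eigenvalue large. Let $\nu_d$ be the probability measure with $\mu$-density $V_d/D$. For a set $E$ with $\mu(E)>0$, consider the design with density

$$
w=\frac12+\frac{1_E}{2\mu(E)}.
$$

Lemma 2.1, with $\varphi(t)=\log t$ and $\varphi(t)=-t^p$ respectively, gives

$$
\operatorname{eff}_0(\Gamma,d)\le2\,\mu(E)^{\nu_d(E)}, \tag{4.1}
$$

$$
\operatorname{eff}_p(\Gamma,d)\le2\big(\nu_d(E^c)+\mu(E)^{|p|}\big)^{1/|p|}\qquad(-\infty<p<0). \tag{4.2}
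$$

We thus look for sets of small area which carry almost all the mass of $\nu_d$.

**Example 4.3 (sign changes, $p<0$).** Let $\Gamma=\{\pm1\}^m$ and $r=1/2$. If $X$ is standard Gaussian and $A$ is invertible, the direction of $A^{-1}X$ has $\mu$-density $|\det A|\,|Ax|^{-m}$. By (2.1), the measure $d\nu=(Q/Z)\,d\mu$ is therefore the law of the direction of $(I-r\gamma)^{-1}X$, where $\gamma$ is drawn with probability proportional to $1/\det(I-r\gamma)$.

The coordinates of this vector are independent copies of $\sigma X_1$. Here $\sigma$ is independent of $X_1$ and takes the values $2$ and $2/3$ with probabilities $3/4$ and $1/4$. We have

$$
\frac{\mathbb E\sigma}{(\mathbb E\sigma^2)^{1/2}}=\frac5{\sqrt{28}}<0.95 .
$$

Let

$$
E=\Big\{x\in\mathbb S_m:\sum_i|x_i|\le0.97\sqrt{2m/\pi}\Big\}.
$$

Chernoff's bound, applied to the sums of absolute values and of squares of the coordinates, gives $\mu(E)\le e^{-cm}$ and $\nu(E^c)\le e^{-cm}$ for large $m$.

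Since $Q=(1-r)\sum_dr^dV_d$, the measure $\nu$ is a mixture of the measures $\nu_d$. Hence $\nu_d(E^c)\le e^{-cm}$ for some $d$. Now (4.2) gives $e_p(m)\le \exp(-c_pm)$ for large $m$, which completes the proof of part (ii).

**Example 4.4 (permutations, $p=0$).** Let $\Gamma$ again be the group of permutation matrices, let $m\to\infty$, and put

$$
d=\lfloor m^2/\log^8m\rfloor,\qquad n=\lfloor m/\log^2m\rfloor,\qquad k=\lfloor m/\log m\rfloor .
$$

By the theorem of Erdős and Lehner (1941), all but a proportion $o(1)$ of the partitions of $d$ have at most $C\sqrt d\log d$ parts. Here $\sqrt d\log d=o(n)$. The model space therefore has an orthonormal basis in which all but $o(D)$ elements $g$ have two properties: $g$ is homogeneous of degree $d$ or $d-1$, and each monomial of $g$ involves at most $n$ variables.

Fix such a $g$. Let $X$ have a density proportional to $g^2$ with respect to the standard Gaussian measure. Then $X/|X|$ has law $g^2d\mu$, and $|X|^2$ is $\chi^2$-distributed with $m+2\deg g$ degrees of freedom. In particular, $|X|^2\ge d$ with probability $1-o(1)$.

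Let $\|\cdot\|$ denote the Gaussian $L^2$-norm, and let $\mathbb E_i$ denote Gaussian integration over the $i$th variable. We use the decomposition of Efron and Stein (1981). Each term in the Hermite expansion of $g$ involves at most $n$ variables, so

$$
\sum_i\|g-\mathbb E_ig\|^2\le n\|g\|^2 .
$$

As $\mathbb E_ig$ does not depend on $x_i$, we have for large $m$

$$
\big\|1_{\{|x_i|>\log m\}}\,g\big\|\le\|g-\mathbb E_ig\|+m^{-1/2}\|g\| .
$$

Squaring and summing shows that the expected number of coordinates with $|X_i|>\log m$ is at most $2n+2=o(k)$. With probability $1-o(1)$, there are at most $k$ such coordinates.

Let $E$ be the set of points of $\mathbb S_m$ for which some $m-k$ coordinates have a sum of squares of at most

$$
\eta^2:=\frac{m\log^2m}{d}=m^{-1+o(1)}.
$$

We have shown that $\int_Eg^2d\mu=1-o(1)$, uniformly in $g$. Averaging over the basis gives $\nu_d(E)=1-o(1)$.

On the other hand, let $B_j$ be the unit ball of $\mathbb R^j$. The cone $\{tx:0\le t\le1,\ x\in E\}$ is covered by $\binom mk$ copies of $B_k\times\eta B_{m-k}$. Since $B_k\times B_{m-k}\subset\sqrt2B_m$,

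$$
\mu(E)\le2^{3m/2}\eta^{m-k}=m^{-(1/2+o(1))m}.
$$

By (4.1), $e_0(m)\le m^{-(1/2+o(1))m}$. This proves part (iii) and completes the proof of Theorem 3.1. Whether the exponent $1/2$ of this example is the worst possible for the $D$-criterion remains open.

## Appendix A. A technical result

### A.1 Proof of Lemma 3.2

By Jordan's theorem there is a number $j(k)$ such that every finite subgroup of $GL_k(\mathbb C)$ has an abelian normal subgroup of index at most $j(k)$. Using the classification of finite simple groups, Collins (2007) proved that one can take $j(k)=(k+1)!$ for $k\ge71$. Thus we may assume $j(k)\le C^kk!$ for all $k\ge1$. We combine this with the standard reduction to primitive groups.

Among the orthogonal decompositions $\mathbb R^m=\bigoplus U_i$ into nonzero subspaces permuted by $\Gamma$, choose one with the largest number of summands. Let $U$ be a summand, and let $G$ be the group induced on $U$ by its stabilizer. Then $G$ permutes no nontrivial orthogonal decomposition of $U$, since otherwise we could refine the decomposition along the orbit of $U$.

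The real isotypic components of a normal subgroup are orthogonal and are permuted by $G$. Hence $U$ is isotypic for every abelian normal subgroup of $G$. There are two cases.

*Real case: every abelian normal subgroup lies in $\{\pm I\}$.* With $k=\dim U$ we have $|G|\le2j(k)\le C^kk!$.

*Complex case: there is an abelian normal subgroup $A\not\subset\{\pm I\}$.* Choose $A$ maximal. Since $U$ is isotypic, there is an orthogonal identification $U=\mathbb C^k$ in which $A$ acts by scalars, not all of them real. The group $G$ normalizes $A$, so its complex-linear elements form a subgroup $G^+$ of index at most $2$.

Let $B$ be an abelian normal subgroup of $G^+$ of index at most $j(k)$. Let $B'$ be its conjugate by an element of $G\setminus G^+$, or $B'=B$ if $G=G^+$. Then $N=ABB'$ is normal in $G$. Its centre is an abelian normal subgroup of $G$ containing $A$, and hence equals $A$. Its commutator subgroup lies in $B\cap B'$, which is central in $N$.

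Every $g\in N\setminus A$ is therefore conjugate in $N$ to $\zeta g$ for some scalar $\zeta\ne1$, and so has complex trace zero. It follows that representatives of different cosets of $A$ in $N$ are orthogonal in $\mathbb C^{k\times k}$. Thus $[N:A]\le k^2$, and

$$
[G:A]\le2k^2j(k)\le C^kk!.
$$

The group $\Gamma$ preserves the distinction between the two cases. Let $\mathbb R^{m_0}$ be the sum of the real summands, and let $G_0$ be the group induced on it. Let $\mathbb C^n$ be the sum of the complex summands. Define $\Gamma'$ as the group of those elements of $\Gamma$ which map each complex summand to itself and act on it as an element of the corresponding group $A$. Then $\Gamma'\subset G_0\times\mathbb T^n$.

For positive integers $k_1,\dots,k_l$ we have

$$
l!\prod_{i=1}^lk_i!\le(k_1+\dots+k_l)!,
$$

because the multinomial coefficient is at least $l!$. There are at most $l!$ permutations of $l$ summands. Applying this inequality to the real summands gives $|G_0|\le C^m\,m_0!$, and applying it to the complex summands gives $[\Gamma:\Gamma']\le C^m\,n!$. $\square$

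## References

Askey, R. and Pollard, H. (1974). Some absolutely monotonic and completely monotonic functions. *SIAM J. Math. Anal.* 5, 58–63.

Axler, S., Bourdon, P. and Ramey, W. (2001). *Harmonic Function Theory*, 2nd edition. Springer.

Berezin, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR Izv.* 6, 1117–1151.

Bloom, T., Bos, L. and Levenberg, N. (2011). The asymptotics of optimal designs for polynomial regression. arXiv:1112.3735.

Chakraborty, S., Dette, H. and Kroll, M. (2024). Optimal designs for regression on Lie groups. arXiv:2410.00429.

Collins, M. J. (2007). On Jordan's theorem for complex linear groups. *J. Group Theory* 10, 411–423.

Dette, H., Konstantinou, M., Schorning, K. and Gösmann, J. (2019). Optimal designs for regression with spherical data. *Electron. J. Stat.* 13, 361–390. arXiv:1710.10526.

Dette, H., Melas, V. B. and Pepelyshev, A. (2005). Optimal designs for three-dimensional shape analysis with spherical harmonic descriptors. *Ann. Statist.* 33, 2758–2788.

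Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Erdős, P. and Lehner, J. (1941). The distribution of the number of summands in the partitions of a positive integer. *Duke Math. J.* 8, 335–345.

Gorodski, C., Lange, C., Lytchak, A. and Mendes, R. A. E. (2023). A diameter gap for quotients of the unit sphere. *J. Eur. Math. Soc.* 25, 3767–3793.

Haines, L. M. (2024). Optimal designs for spherical harmonic regression. arXiv:2411.13356.

Henrion, D. and Lasserre, J. B. (2024). Approximate D-optimal design and equilibrium measure. arXiv:2409.04058.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* 2, 849–879.

Lieb, E. H. (1973). The classical limit of quantum spin systems. *Comm. Math. Phys.* 31, 327–340.

Mason, J. K. and Schuh, C. A. (2008). Hyperspherical harmonics for the representation of crystallographic texture. *Acta Mater.* 56, 6141–6155.

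Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 341–346.

Pukelsheim, F. (2006). *Optimal Design of Experiments*. SIAM.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 177–184.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.
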